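\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ques}[thm]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Rearrangement to horoballs and a sharp Brunn--Minkowski inequality for beta measures with integer exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_k$ be the probability measure on the unit ball of $\R^d$ with density proportional to $(1-|x|^2)^k$, where $k$ is a non-negative integer. We prove that, among non-empty Borel subsets $A,B$ of the ball with prescribed measures, $\mu_k((1-t)A+tB)$ is smallest for two Euclidean balls touching the unit sphere from inside at a common point. The case $k=0$ is the Brunn--Minkowski inequality. The limit $k\to\infty$ is the Borell--Ehrhard inequality, which is not used in the proof. For the same integer exponents we deduce rearrangement inequalities of Pr\'ekopa--Leindler type, a sharp bound on the distribution of convex functions, and a sharp Sobolev type inequality on the sphere with non-constant extremals.
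\end{abstract}

\section{Introduction}

The Borell--Ehrhard inequality determines exactly how small the Gaussian measure of a Minkowski combination can be. Write $\gamma_d$ for the standard Gaussian measure and $\Phi$ for the distribution function of $\gamma_1$.

\begin{thm}[Borell, Ehrhard \cite{Bor03,Ehr83}] \label{thm:BE}
For $t\in(0,1)$ and Borel sets $A,B\subseteq\R^d$ of positive measure,
\[
\Phi^{-1}(\gamma_d((1-t)A+tB))\ge(1-t)\Phi^{-1}(\gamma_d(A))+t\Phi^{-1}(\gamma_d(B)).
\]
\end{thm}

Ehrhard proved this for convex sets, Lata{\l}a \cite{Lat96} when one set is convex, and Borell in general. Like the Brunn--Minkowski inequality (BMI), it has the qualitative form
\begin{equation} \label{eq:qual}
\mu((1-t)A+tB)\ge\mu((1-t)A^*+tB^*),
\end{equation}
where $A^*$ is the member of a fixed nested family that has the same measure as $A$. The family consists of parallel half-spaces for Gaussian measure, and of dilates of a convex set for Lebesgue measure. Melbourne \cite{Mel19} showed that inequalities of the form \eqref{eq:qual} lift to rearrangement inequalities for sup-convolutions, and applied this to those two examples. The lifting is general, so the reach of the theory depends on which measures satisfy \eqref{eq:qual}.

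We give an infinite family of such measures, which joins the two classical examples. Let $\B$ be the closed unit ball of $\R^d$, and define probability measures and distribution functions by
\[
d\mu_k=c_k(1-|x|^2)^k\,\one_{\B}(x)\,dx,\qquad
\Psi_k(r)=\frac{\int_0^r y^{d+k-1}(1-y)^k\,dy}{\int_0^1 y^{d+k-1}(1-y)^k\,dy},\quad 0\le r\le1.
\]
The beta measure $\mu_k$ is the $d$-dimensional marginal of the uniform measure on the ball of $\R^{d+2k}$. Fix a unit vector $e$. We call the balls $H_r=(1-r)e+r\B$, $0\le r\le1$, \emph{horoballs}, as in the Poincar\'e model of hyperbolic space. They satisfy $\mu_k(H_r)=\Psi_k(r)$. Our main result is the following.

\begin{thm} \label{thm:main}
Let $d\ge1$ and $k\ge0$ be integers. For $t\in[0,1]$ and non-empty Borel sets $A,B\subseteq\B$,
\[
\Psi_k^{-1}(\mu_k((1-t)A+tB))\ge(1-t)\Psi_k^{-1}(\mu_k(A))+t\Psi_k^{-1}(\mu_k(B)).
\]
Equality holds for $A=H_a$ and $B=H_b$, for all $a,b\in[0,1]$.
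\end{thm}

The bound is therefore attained for every $t$ and every pair of prescribed measures. Since $\Psi_0(r)=r^d$, the case $k=0$ is BMI. After dilation by $\sqrt{2k}$, the measures $\mu_k$ tend to $\gamma_d$, the horoballs become half-spaces, and Theorem \ref{thm:BE} follows.

The classical estimate for $\mu_k$ is the concavity of $\mu_k^{1/(d+k)}$, due to Borell and to Brascamp and Lieb \cite{Bor75,BL76}. Work on non-Gaussian versions of Theorem \ref{thm:BE} has concentrated on half-spaces, with $\Phi$ replaced by the distribution function of a marginal. Ivanisvili \cite{Iva} showed that the functional form of that inequality characterizes the Gaussian among even measures on the line with smooth positive density and finite moments. For convex sets, Huang, Tang and Wang \cite{HTW} recently proved it for a heavy-tailed family containing the Cauchy measure, and Byczkowski, Ma{\l}ecki and \.Zak \cite{BMZ} gave a criterion for radial measures. As reported in \cite{HTW}, Lin and Xing obtained one-dimensional Ehrhard type inequalities and a planar isoperimetric inequality for compactly supported $s$-Gaussian measures. For $d\ge2$ the extremal sets in Theorem \ref{thm:main} are curved, and $\Psi_k$ does not come from a marginal of $\mu_k$. We know of no earlier proof of the theorem for $k\ge1$ and $d\ge2$, even for convex sets.

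The proof is an induction on $k$ that starts from BMI. As in Borell's maximum principle argument \cite{Bor03}, we examine a configuration at which the inequality fails the most. Here, however, the density satisfies a hyperbolic equation in place of the heat equation, and translations of the sets do not suffice. We move their boundaries by a random amount, while changing the radius of the supporting ball by the same amount. This bounds one Lagrange multiplier from above. The same multiplier determines the $\mu_{k-1}$-measures of the three sets, and the bound forces them to violate the inequality for $\mu_{k-1}$.

Section \ref{sec:prelim} introduces the horoball rearrangement and compares consecutive exponents. Section \ref{sec:random} constructs the random variation, and Section \ref{sec:lift} proves Theorem \ref{thm:main}. Functional and probabilistic applications are in Section \ref{sec:app}, and the inequality on the sphere is in Section \ref{sec:sobolev}. Section \ref{sec:open} closes with an open problem.

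\section{Preliminaries} \label{sec:prelim}

We write $|X|$ for the volume of a set and $r_k(A)=\Psi_k^{-1}(\mu_k(A))$. Sums of Borel sets are analytic, hence measurable. Besides BMI, we use the following consequence of the Pr\'ekopa--Leindler inequality (see \cite{Bor75,BL76}): a measure $\mu$ with log-concave density, such as $\mu_k$ or $\gamma_d$, satisfies
\begin{equation} \label{eq:PL}
\mu((1-t)A+tB)\ge\min\{\mu(A),\mu(B)\}.
\end{equation}

\subsection{Horoball rearrangements}

Each point of the open unit ball is uniquely of the form $x=(1-r)e+r\omega$, with $0<r<1$ and $\omega\in S^{d-1}\setminus\{e\}$. In these coordinates
\begin{equation} \label{eq:coord}
1-|x|^2=2r(1-r)(1-\ip e\omega),\qquad \frac{|x-e|^2}{1-|x|^2}=\frac r{1-r},
\end{equation}
and $dx=r^{d-1}(1-\ip e\omega)\,dr\,d\omega$. Under $\mu_k$ the coordinate $r$ thus has density proportional to $r^{d+k-1}(1-r)^k$, so that $\mu_k(H_r)=\Psi_k(r)$. Since $(1-t)H_a+tH_b=H_{(1-t)a+tb}$, this proves the equality statement of Theorem \ref{thm:main}.

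\begin{defn}
For a Borel set $A\subseteq\B$, let $A^*$ be the interior of $H_{r_k(A)}$. For a Borel function $f:\B\to[0,\infty)$, let $f^*$ be the non-negative function with $\{f^*>\lambda\}=\{f>\lambda\}^*$ for all $\lambda\ge0$.
\end{defn}

The map $*$ preserves measure, is monotone in the measure, and commutes with increasing unions. It is thus a rearrangement in the sense of \cite{Mel19}, and $f^*$ is well defined. The next lemma settles the degenerate cases of the theorem.

\begin{lem} \label{lem:easy}
For non-empty compact $A,B\subseteq\B$ and $t\in[0,1]$,
\[
r_k((1-t)A+tB)\ge\max\big\{(1-t)r_k(A),\ t\,r_k(B),\ \min\{r_k(A),r_k(B)\}\big\}.
\]
\end{lem}

\begin{proof}
The last bound is \eqref{eq:PL}. For the others it suffices to show that $r_k((1-t)x_0+tB)\ge t\,r_k(B)$ for $x_0\in\B$ and $0<t<1$. When $x_0=e$, a change of variables gives
\[
\mu_k((1-t)e+tB)=t^{d+k}\int_B\Big(1+(1-t)\frac{|x-e|^2}{1-|x|^2}\Big)^k d\mu_k(x).
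\]
By \eqref{eq:coord} the integrand is a non-decreasing function of the coordinate $r$. Among sets of measure $\Psi_k(r)$, the integral is therefore smallest for $H_r$, whose image is $H_{tr}$. By rotation invariance the claim holds whenever $|x_0|=1$.

A general $x_0$ lies on a chord with endpoints $e_1,e_2$. Choose $t_2\in[t,1]$ with $(1-t)x_0=(t_2-t)e_1+(1-t_2)e_2$. The homothety with center $x_0$ and ratio $t$ is then the homothety with center $e_1$ and ratio $t/t_2$, followed by the one with center $e_2$ and ratio $t_2$. Apply the previous case twice.
\end{proof}

\subsection{Consecutive exponents}

From here to the end of Section \ref{sec:lift}, fix an integer $k\ge1$ and put
\[
p=d+k-1,\qquad M=p+k.
\]
We let the radius $s$ of the supporting ball vary. The polynomial $W(x,s)=c_k(s^2-|x|^2)^k$ satisfies the Euler--Poisson--Darboux equation
\begin{equation} \label{eq:EPD}
W_{ss}-\Delta W=\frac Ms W_s .
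\end{equation}
For Borel $X\subseteq\R^d$ and $0\le R\le s$, set
\[
N(X,s)=\int_{X\cap s\B}W(x,s)\,dx=s^{M+1}\mu_k(X/s),\qquad F(R,s)=s^{M+1}\Psi_k(R/s).
\]
Differentiation in $s$ lowers the exponent:
\begin{equation} \label{eq:Ns}
N_s(X,s)=\int_{X\cap s\B}W_s\,dx=(M+1)s^M\mu_{k-1}(X/s).
\end{equation}
The constant is found by taking $X=\R^d$. For $v\in\R$ we also have
\begin{equation} \label{eq:G}
F_s+vF_R=(M+1)s^MG_v(R/s),\qquad G_v(r)\coloneqq\Psi_k(r)+\frac{(v-r)\Psi_k'(r)}{M+1}.
\end{equation}
Let $A\subseteq\B$ be non-empty and compact. Lemma \ref{lem:easy} with $B=\{0\}$ gives $N(A,s)\ge F(r_k(A),s)$ for $s\ge1$, with equality at $s=1$. Taking right derivatives,
\begin{equation} \label{eq:vpos}
\mu_{k-1}(A)\ge G_0(r_k(A)).
\end{equation}

The next lemma is a comparison in van Zwet's convex transform order \cite{vZ}, proved by counting sign changes. For $v=0$ it compares two beta distributions, a case treated in \cite{AOW}.

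\begin{lem} \label{lem:convex}
If $0\le v\le k/M$, then $G_v$ is an increasing bijection of $[0,1]$, and $\chi_v=\Psi_{k-1}^{-1}\circ G_v$ is convex.
\end{lem}

\begin{proof}
We have $G_v(0)=0$, $G_v(1)=1$, and
\[
G_v'(r)=\frac{\Psi_k'(r)}{M+1}\Big(\frac{pv}r+\frac{k(1-v)}{1-r}\Big)=\ell(r)\Psi_{k-1}'(r),
\]
where $\ell(r)=\ell_0+\ell_1r$ is a positive multiple of $pv+(k-Mv)r$. The numbers $\ell_0,\ell_1$ are non-negative and not both zero, which proves the first claim.

Suppose $\chi_v$ is not convex. Raising a suitable chord slightly gives an increasing affine function $L(r)=(r-a)/(b-a)$ such that $\chi_v-L$ takes the signs $-,+,-$ at three successive points of $(0,1)$. Regard $G_v$ and $\Psi_{k-1}\circ L$ as distribution functions on $\R$. Their densities $g$ and $h$ are positive exactly on $(0,1)$ and $(a,b)$. The difference of the distribution functions takes the signs $-,+,-$ and vanishes at $\pm\infty$. Hence $g-h$ takes the signs $-,+,-,+$ at some points $x_1<x_2<x_3<x_4$.

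It follows that $x_1,x_3\in(a,b)$ and $x_2,x_4\in(0,1)$. So $x_2$ and $x_3$ lie in $\mathcal I=(0,1)\cap(a,b)$. Moreover $x_1\in\mathcal I$ if $a\ge0$, and $x_4\in\mathcal I$ if $b\ge1$. On $\mathcal I$ put
\[
\Gamma=\ell\cdot\Big(\log\frac gh\Big)'=\ell_1-(p-1)a\,\frac{\ell(r)}{r(r-a)}-(k-1)(b-1)\frac{\ell(r)}{(1-r)(b-r)}.
\]
Then $\Gamma<0$ somewhere in $(x_2,x_3)$. If $a\ge0$ then $\Gamma>0$ somewhere in $(x_1,x_2)$, and if $b\ge1$ then $\Gamma>0$ somewhere in $(x_3,x_4)$.

The first fraction on the right is positive, decreasing and convex. The second is positive, increasing and convex. Thus $\Gamma$ is concave if $a\ge0$, $b\ge1$; non-decreasing if $a\ge0$, $b<1$; non-increasing if $a<0$, $b\ge1$; and non-negative if $a<0$, $b<1$. Each case contradicts the signs just found.
\end{proof}

\section{Random level sets} \label{sec:random}

We vary a set by smoothing its indicator with a Gaussian kernel and cutting at a random height. Cutting at height $1/2$ is the scheme of Merriman, Bence and Osher \cite{MBO}. A uniformly random height is used in the evolving sets of Morris and Peres \cite{MP}.

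\begin{defn}
A compact set $X\subseteq\R^d$ of positive volume is \emph{regular} if $|\partial X+\rho\B|=O(\rho)$ as $\rho\to0$.
\end{defn}

\begin{lem} \label{lem:regular}
Let $X$ be compact with positive volume, and let $\eta>0$. If each point of $\partial X$ lies on the boundary of an open ball of radius $\eta$ that misses $\partial X$, then $X$ is regular.
\end{lem}

\begin{proof}
Let $x+\eta u(x)$ be the center of the ball at $x$. For $x,y\in\partial X$ we have $\ip{y-x}{u(x)}\le|y-x|^2/(2\eta)$. Split $\partial X$ into finitely many pieces of diameter at most $\eta/2$, on each of which $u$ is within $1/4$ of a fixed unit vector $u_0$. On such a piece $|\ip{y-x}{u_0}|\le|y-x|/2$. The piece is thus a Lipschitz graph over a bounded subset of $u_0^\perp$, and is covered by $O(\rho^{1-d})$ balls of radius $\rho$.
\end{proof}

A regular set satisfies $\|\one_X(\cdot+h)-\one_X\|_1=O(|h|)$, so it has finite perimeter. Write $\nabla\one_X=-\nn\,\sigma_X$, where $\sigma_X$ is a finite measure on $\partial X$ and $|\nn|=1$. We use two standard facts \cite[Chapter 3]{AFP}. The first is
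\begin{equation} \label{eq:BV}
\|\one_X(\cdot+h)-\one_X\|_1\le\int|\ip h\nn|\,d\sigma_X .
\end{equation}
The second is that, for $0\le f\in C_c(\R^d)$, the weighted variation $g\mapsto\int f\,d|\nabla g|$ is lower semi-continuous in $L^1_{\rm loc}$.

Let $Z$ and $\xi$ be standard Gaussians in $\R^d$ and $\R$. For a compact set $X$ of positive volume, $\rho>0$ and $\tau\in\R$, define
\[
P_\rho f(x)=\E f(x+\rho Z),\qquad U_\rho=\rho\,\Phi^{-1}(P_\rho\one_X),\qquad X^{\rho,\tau}=\{U_\rho+\rho\tau>0\}.
\]
Then
\begin{equation} \label{eq:mean}
\mathbb P(x\in X^{\rho,\xi})=P_\rho\one_X(x).
\end{equation}

\begin{lem} \label{lem:basic}
The following hold.
\begin{enumerate}
\item $U_\rho$ is $1$-Lipschitz.
\item $X^{\rho,\tau}\triangle X\subseteq\partial X+K\rho(1+|\tau|)\B$, where $K$ depends only on $d$.
\item If $Y$ is also compact with positive volume, then $X^{\rho,\tau}+Y\subseteq(X+Y)^{\rho,\tau}$ and $X^{\rho,\tau}+Y^{\rho',\tau}\subseteq(X+Y)^{\rho+\rho',\tau}$.
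\end{enumerate}
\end{lem}

\begin{proof}
The first statement is known \cite{BakL}. For a unit vector $u$ we have $\rho\,\partial_uP_\rho\one_X(x)=\E[\ip Zu\one_X(x+\rho Z)]$. Among events of given probability this expectation is largest for a half-space, so it is at most $\Phi'(\Phi^{-1}(P_\rho\one_X(x)))$.

For the second, choose $K$ so that $\mathbb P(|Z|>K(1+|\tau|))<\Phi(-|\tau|)$ for all $\tau$.

For the third, note that $x\in X^{\rho,\tau}$ means $\gamma_d((X-x)/\rho)>\Phi(-\tau)$. This gives the first inclusion. The other follows from \eqref{eq:PL}, since $(X+Y-x-y)/(\rho+\rho')$ is a convex combination of $(X-x)/\rho$ and $(Y-y)/\rho'$.
\end{proof}

Let $V_\rho$ be the signed distance to the boundary of the open set $X^{\rho,0}$, positive inside. The next proposition is a variant of the heat semigroup description of perimeter in \cite{Led94,MPPP}.

\begin{prop} \label{prop:layer}
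Let $X$ be regular, $\phi$ a polynomial, and $\theta$ a bounded continuous function. If $D_\rho$ is either $U_\rho$ or $V_\rho$, then as $\rho\to0$,
\[
\int_{\{D_\rho+\rho\theta>0\}}\phi\,dx=\int_X\phi\,dx+\rho\int\phi\,\theta\,d\sigma_X+o(\rho).
\]
\end{prop}

\begin{proof}
In both cases $D_\rho$ is $1$-Lipschitz, $\{D_\rho>0\}=X^{\rho,0}$, and $|D_\rho|\ge|U_\rho|$. Also $D_\rho/\rho$ tends to $+\infty$ in the interior of $X$, and to $-\infty$ off $X$. Let $\nu_\rho$ be the image of $\rho^{-1}dx$ under $x\mapsto(x,-D_\rho(x)/\rho)$. We claim that $\nu_\rho\to\sigma_X\otimes d\tau$ vaguely on $\R^d\times\R$.

Put $q(\tau)=\Phi(\tau)\Phi(-\tau)$, which decreases in $|\tau|$, and let $Z',\xi'$ be independent copies of $Z,\xi$. By \eqref{eq:BV},
\begin{align}
\int q\,d\nu_\rho&\le\frac1\rho\int P_\rho\one_X(1-P_\rho\one_X)\,dx
=\frac1{2\rho}\E\|\one_X(\cdot+\rho Z)-\one_X(\cdot+\rho Z')\|_1\notag\\
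&\le\frac12\E|\xi-\xi'|\,\sigma_X(\R^d)=\sigma_X(\R^d)\int_\R q\,d\tau. \label{eq:upper}
\end{align}
In particular the $\nu_\rho$ are locally uniformly bounded. Let $\nu$ be a vague limit along a sequence $\rho\to0$. Take non-negative $f\in C_c(\R^d)$ and $\zeta\in C_c(\R)$, and put $g_\rho=\int_{-D_\rho/\rho}^\infty\zeta$. Then $g_\rho\to\one_X\int\zeta$ in $L^1_{\rm loc}$, and $|\nabla g_\rho|\le\rho^{-1}\zeta(-D_\rho/\rho)$. Lower semi-continuity gives
\[
\int f(x)\zeta(\tau)\,d\nu\ge\int f\,d\sigma_X\int\zeta\,d\tau .
\]
Hence $\nu\ge\sigma_X\otimes d\tau$. As $q>0$, \eqref{eq:upper} forces equality, and the claim follows.

Now integrate $\phi(x)(\one_{\{\tau<\theta(x)\}}-\one_{\{\tau<0\}})$ against $\nu_\rho$. Its discontinuities form a $\sigma_X\otimes d\tau$-null set, and by Lemma \ref{lem:basic} only a fixed compact set contributes. Therefore
\begin{equation} \label{eq:diff}
\frac1\rho\Big(\int_{\{D_\rho+\rho\theta>0\}}\phi-\int_{X^{\rho,0}}\phi\Big)\longrightarrow\int\phi\,\theta\,d\sigma_X .
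\end{equation}
It remains to compare $X^{\rho,0}$ with $X$. Take $D_\rho=U_\rho$ and $\theta\equiv\xi$ in \eqref{eq:diff}. By Lemma \ref{lem:basic} and regularity, the left side is bounded by a fixed polynomial in $|\xi|$, so its expectation tends to $0$. By \eqref{eq:mean}, $\E\int_{X^{\rho,\xi}}\phi=\int_XP_\rho\phi=\int_X\phi+O(\rho^2)$. Thus $\int_{X^{\rho,0}}\phi=\int_X\phi+o(\rho)$.
\end{proof}

We will also erode a set by balls that vary from point to point.

\begin{cor} \label{cor:erode}
Let $X$ be regular, $\phi$ a polynomial and $\alpha>0$. Let $\theta:\R^d\to(0,\infty)$ and $\beta:\R^d\to\R^d$ be smooth and bounded, with bounded derivatives. Put $E(x)=\theta(x)\B-\beta(x)$ and $X'=\{x:x+\eps E(x)\subseteq X^{\eps\alpha,0}\}$. As $\eps\to0$, the set $X'$ lies within distance $O(\eps)$ of $X$, and
\[
\int_{X'}\phi\,dx=\int_X\phi\,dx-\eps\int\phi\,(\theta-\ip\beta\nn)\,d\sigma_X+o(\eps).
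\]
\end{cor}

\begin{proof}
The first claim follows from Lemma \ref{lem:basic}. For small $\eps$, the map $x\mapsto y=x-\eps\beta(x)$ is a diffeomorphism, and $x\in X'$ exactly when $V_{\eps\alpha}(y)>\eps\theta(x)$. On bounded sets,
\[
\theta(x)=\theta(y)+O(\eps),\qquad \phi(x)\,dx=\big(\phi(y)+\eps\operatorname{div}(\phi\beta)(y)+O(\eps^2)\big)\,dy .
\]
Replacing $\theta(x)$ by $\theta(y)$ changes the set by volume $o(\eps)$. This follows from Proposition \ref{prop:layer} with integrand $1$ and thresholds $-(\theta\pm c)/\alpha$, for arbitrarily small $c>0$. The same proposition with threshold $-\theta/\alpha$, and the divergence theorem, give the formula.
\end{proof}

For a regular set $X\subseteq s\B$, define
\begin{align*}
I(X,s)&=N_s(X,s)+\int W\,d\sigma_X,\\
J(X,s)&=\int(W_s+\ip{\nabla W}\nn)\,d\sigma_X=2kc_k\int(s^2-|x|^2)^{k-1}(s-\ip x\nn)\,d\sigma_X .
\end{align*}
Write $\E_\eps$ for integration over the event $\{|\xi|\le\log(1/\eps)\}$. For integrands bounded by a fixed polynomial in $|\xi|$, it differs from $\E$ by $o(\eps^2)$.

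\begin{prop} \label{prop:second}
Let $X\subseteq s\B$ be regular and $\alpha>0$, and put
\[
\Lambda_\eps(\tau)=N(X^{\eps\alpha,\tau},s+\eps\alpha\tau)-N(X,s).
\]
As $\eps\to0$, we have $\Lambda_\eps(\tau)/\eps\to\alpha\tau I(X,s)$ for each $\tau$, and $\Lambda_\eps(\tau)=O(\eps(1+|\tau|))$ uniformly for $|\tau|\le\log(1/\eps)$. Moreover,
\[
\E_\eps\Lambda_\eps(\xi)\ge\frac{\eps^2\alpha^2}2\Big(\frac MsN_s(X,s)+2J(X,s)\Big)+o(\eps^2),
\]
with equality if $X$ lies in the interior of $s\B$.
\end{prop}

\begin{proof}
Write $\rho=\eps\alpha$ and let $|\tau|\le\log(1/\eps)$. The set $X^{\rho,\tau}\setminus(s+\rho\tau)\B$ lies in a shell of width $O(\rho(1+|\tau|))$ about the sphere of radius $s$. Hence
\[
N(X^{\rho,\tau},s+\rho\tau)-\int_{X^{\rho,\tau}}W(x,s+\rho\tau)\,dx=O\big(\rho^{k+1}(1+|\tau|)^{k+1}\big).
\]
This difference is non-negative when $k=1$. It vanishes for small $\eps$ when $X$ lies in the open ball. It thus suffices to prove the assertions, with equality, for
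\[
\int_{X^{\rho,\tau}}W(x,s+\rho\tau)\,dx=\int_{X^{\rho,\tau}}\Big(W+\rho\tau W_s+\frac{\rho^2\tau^2}2W_{ss}\Big)dx+O(\rho^3|\tau|^3).
\]
The first order statements follow from Proposition \ref{prop:layer} and Lemma \ref{lem:basic}. Now put $\tau=\xi$. By \eqref{eq:mean}, Proposition \ref{prop:layer} and dominated convergence, the three terms have expectations
\[
\int_X\Big(W+\frac{\rho^2}2\Delta W\Big)dx,\qquad\rho^2\int W_s\,d\sigma_X,\qquad\frac{\rho^2}2\int_XW_{ss}\,dx,
\]
up to $o(\rho^2)$. Substitute \eqref{eq:EPD}, and use $\int_X\Delta W\,dx=\int\ip{\nabla W}\nn\,d\sigma_X$.
\end{proof}

\section{Lifting the exponent} \label{sec:lift}

We now prove Theorem \ref{thm:main}. By inner regularity it suffices to treat compact sets. The case $k=0$ is BMI, so let $k\ge1$ and assume the theorem for $k-1$. Call
\[
\Psi_k((1-t)r_k(A)+t\,r_k(B))-\mu_k((1-t)A+tB)
\]
the \emph{deficit} of $(A,B,t)$. Let $\delta$ be its supremum over $t\in[0,1]$ and non-empty compact $A,B\subseteq\B$. We suppose that $\delta>0$ and derive a contradiction.

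\subsection{A regularized extremal problem}

Fix $\eta,\kappa\in(0,1)$. A superscript $\eta$ on $W,N,I,J$ denotes division by $1+\eta$. A \emph{configuration} consists of numbers $s_1,s_2\ge0$ with $s\coloneqq s_1+s_2\in[1/2,2]$, and non-empty compact sets $A_i\subseteq s_i\B$ for $i=1,2$. Define $R_i$ by
\[
F(R_i,s_i)=N^\eta(A_i,s_i),
\]
with $R_i=0$ if $s_i=0$. The factor $1+\eta$ ensures that $R_i<s_i$ when $s_i>0$. Put
\[
A_3=A_1+A_2+\eta\B,\qquad s_3=s+2\eta,\qquad R_3=R=R_1+R_2 .
\]
Note that $A_3$ lies in the interior of $s_3\B$. We minimize
\[
\mathcal D=N^\eta(A_3,s_3)-F(R,s)+\Pi(s),\qquad \Pi(s)\coloneqq\delta s^{M+1}+\kappa(s-1)^2 .
\]

\begin{lem} \label{lem:minimizers}
There is a sequence $(\eta,\kappa)\to(0,0)$, with corresponding minimizers of $\mathcal D$, such that $A_1,A_2,A_3$ are regular and
\[
s_1\to1-t,\qquad s_2\to t,\qquad R_1/s_1\to a,\qquad R_2/s_2\to b,
\]
where $0<t<1$ and $0<a<b\le1$.
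\end{lem}

\begin{proof}
The configurations form a compact space for the Hausdorff metric. On it $R_1$ and $R_2$ are upper semi-continuous. The set $A_3$ differs by a null set from the open $\eta$-neighborhood of $A_1+A_2$, so $N^\eta(A_3,s_3)$ is lower semi-continuous by Fatou's lemma. Hence a minimizer exists.

Replace $A_1$ by $\{x\in s_1\B:x+A_2+\eta\B\subseteq A_3\}$, and then enlarge $A_2$ in the same way. This leaves $A_3$ unchanged and does not increase $\mathcal D$. The complements of $A_1$ and $A_2$ are now unions of balls of radius $\eta$, as is $A_3$ itself. Taking limits of these balls shows that all three sets satisfy the ball condition of Lemma \ref{lem:regular}.

Let $\delta'\le\delta$ be the deficit of $(A_1/s_1,A_2/s_2,s_2/s)$, read as $0$ if $s_1s_2=0$. Every configuration satisfies
\[
\mathcal D\ge s^{M+1}(\delta-\delta'-\eta)+\kappa(s-1)^2 .
\]
For a fixed configuration with $s=1$, we have $\mathcal D\to\delta-\delta'$ as $\eta\to0$. Thus $\limsup_{\eta\to0}\min\mathcal D\le0$. For fixed $\kappa$, the minimizers therefore satisfy $s\to1$ and $\delta'\to\delta$ as $\eta\to0$.

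Choose a diagonal sequence with $\kappa\to0$ as well. Pass to a subsequence along which $s_2$, $r_k(A_1/s_1)$ and $r_k(A_2/s_2)$ converge, to $t$, $a$ and $b$. The ratios $R_i/s_i$ then tend to $a$ and $b$. As $\delta>0$, Lemma \ref{lem:easy} gives
\[
(1-t)a+tb>\max\{(1-t)a,\ tb,\ \min\{a,b\}\}.
\]
So $0<t<1$, $ab>0$ and $a\ne b$, and we may assume $a<b$. Far enough along the sequence the sets have positive volume, and are therefore regular.
\end{proof}

\subsection{Conditions at a minimizer}

Fix a minimizer far enough along the sequence that $0<R_i<s_i$ for $i=1,2$, and $1/2<s<2$. Put $m_i=F_R(R_i,s_i)$ for $i=1,2$, and $m=F_R(R,s)$. These numbers are positive.

\begin{prop} \label{prop:multiplier}
There is $v\in\R$ such that
\begin{align}
N^\eta_s(A_i,s_i)&=F_s(R_i,s_i)+v\,m_i\qquad(i=1,2), \label{eq:v12}\\
N^\eta_s(A_3,s_3)+\Pi'(s)&=F_s(R,s)+v\,m, \label{eq:v3}
\end{align}
and
\begin{equation} \label{eq:vbound}
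(Mv-k)\,\frac{s_1s_2}s\Big(\frac{R_1}{s_1}-\frac{R_2}{s_2}\Big)^2\le\frac{2(M+1)\kappa R^2}m .
\end{equation}
\end{prop}

\begin{proof}
Let $s_1',s_2'$ be close to $s_1,s_2$, with sum $s'$. Let $A_1',A_2',A_3'$ be Borel sets with $A_1'+A_2'+\eta\B\subseteq A_3'$. Define $R_1',R_2'$ by $F(R_i',s_i')=N^\eta(A_i',s_i')$, and suppose that both are positive. Minimality, applied to compact subsets of $A_i'\cap s_i'\B$, gives
\begin{equation} \label{eq:compare}
N^\eta(A_3',s'+2\eta)-N^\eta(A_3,s_3)\ge F(R_1'+R_2',s')-F(R,s)-\Pi(s')+\Pi(s).
\end{equation}
Near the minimizer, $R_i'$ is a smooth function of $N^\eta(A_i',s_i')$ and $s_i'$. We apply \eqref{eq:compare} in three ways.

\medskip\noindent\emph{Step 1: two multipliers.} Define $v$ by \eqref{eq:v3}. Keep the sets fixed, and vary one $s_i$ in both directions. The first order terms in \eqref{eq:compare} must agree, and this is \eqref{eq:v12}.

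Next define $u$ by $I^\eta(A_3,s_3)+\Pi'(s)=F_s(R,s)+u\,m$. Take $A_1'=A_1^{\eps,\pm1}$, $s_1'=s_1\pm\eps$ and $A_3'=A_3^{\eps,\pm1}$, leaving $A_2$ and $s_2$ unchanged. This is admissible by Lemma \ref{lem:basic}, as is the same variation with the indices $1$ and $2$ exchanged. Proposition \ref{prop:second} and the two choices of sign give
\begin{equation} \label{eq:u}
I^\eta(A_i,s_i)=F_s(R_i,s_i)+u\,m_i\qquad(i=1,2).
\end{equation}

\medskip\noindent\emph{Step 2: erosion.} Write $J_i=J^\eta(A_i,s_i)$. We show that
\begin{equation} \label{eq:J}
\frac{R^2J_3}m\le\frac{R_1^2J_1}{m_1}+\frac{R_2^2J_2}{m_2}.
\end{equation}
For a unit vector $\omega$ and $|x|<\lambda$, put
\[
w_\omega(x,\lambda)=\frac{\lambda^2-|x|^2}{\lambda-\ip x\omega}=\lambda+\ip x\omega-\frac{|x-\ip x\omega\omega|^2}{\lambda-\ip x\omega}.
\]
On the cone $\{|x|<\lambda\}$ this function is positive, concave and $1$-homogeneous, hence superadditive. Let $\lambda_i=s_i+\eta/3$ for $i=1,2$, and $\lambda_3=s_3$. The ball
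\[
E_i(x)=\frac{R_i^2}{\lambda_i^2-|x|^2}\,(\lambda_i\B-x)
\]
has support function $\omega\mapsto R_i^2/w_\omega(x,\lambda_i)$. Suppose $|x|<\lambda_1$, $|y|<\lambda_2$ and $|z|\le\eta$. Since $\lambda_3-\lambda_1-\lambda_2>\eta$, superadditivity and the Cauchy--Schwarz inequality give
\[
\frac{R^2}{w_\omega(x+y+z,\lambda_3)}\le\frac{(R_1+R_2)^2}{w_\omega(x,\lambda_1)+w_\omega(y,\lambda_2)}\le\frac{R_1^2}{w_\omega(x,\lambda_1)}+\frac{R_2^2}{w_\omega(y,\lambda_2)} .
\]
That is, $E_3(x+y+z)\subseteq E_1(x)+E_2(y)$.

Modify $E_i$ outside a neighborhood of $A_i$ so that Corollary \ref{cor:erode} applies. Keep $s_1,s_2$ fixed, and take
\[
A_i'=\{x:x+\eps E_i(x)\subseteq A_i^{\eps R_i,0}\}\qquad(i=1,2,3).
\]
For small $\eps$, the inclusion just proved and Lemma \ref{lem:basic} give $A_1'+A_2'+\eta\B\subseteq A_3'$. The part of $A_i'$ outside $s_i\B$ contributes $O(\eps^2)$ to the integral of $W(\cdot,s_i)$. Hence
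\[
N^\eta(A_i',s_i)=N^\eta(A_i,s_i)-\eps R_i^2\tilde J_i+o(\eps),\qquad
\tilde J_i=\int\frac{W^\eta(x,s_i)}{w_{\nn}(x,\lambda_i)}\,d\sigma_{A_i}.
\]
So \eqref{eq:compare} yields \eqref{eq:J} with $\tilde J_i$ in place of $J_i$. By definition $2k\tilde J_3=J_3$. For $i=1,2$ we have $2k\tilde J_i\le J_i$. Indeed $w_\nn(x,\lambda_i)\ge w_\nn(x,s_i)$ when $|x|<s_i$, while at $|x|=s_i$ the weight $W$ vanishes and the integrand of $J_i$ is non-negative. This proves \eqref{eq:J}.

\medskip\noindent\emph{Step 3: the random variation.} Since $F_R$ is a constant multiple of $R^p(s-R)^k$, and $F_s$ is homogeneous of degree $M$,
\[
F_{RR}=\Big(\frac pR-\frac k{s-R}\Big)F_R,\qquad F_{Rs}=\frac k{s-R}F_R,\qquad F_{ss}=\frac MsF_s-\frac RsF_{Rs}.
\]
Consequently, at every point with $0<R<s$,
\begin{equation} \label{eq:hess}
u^2F_{RR}+2uF_{Rs}+F_{ss}=\frac Ms(F_s+vF_R)-F_R\,T(R,s),
\end{equation}
where
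\[
T(R,s)=-\frac{pu^2}R+\frac{k(u-1)^2}{s-R}+\frac{Mv-k}s .
\]

On the event $|\xi|\le\log(1/\eps)$ take
\[
A_i'=A_i^{\eps R_i,\xi},\qquad s_i'=s_i+\eps R_i\xi\qquad(i=1,2,3).
\]
Then $s_3'=s'+2\eta$, and by Lemma \ref{lem:basic} the inequality \eqref{eq:compare} applies for small $\eps$. Let $i=1,2$. By Proposition \ref{prop:second} and \eqref{eq:u}, the quotient $(R_i'-R_i)/\eps$ tends to $R_iu\xi$ and is $O(1+|\xi|)$. Expand $F(R_i',s_i')$ to second order, and use $\E_\eps\xi=0$, \eqref{eq:hess} and \eqref{eq:v12}. This gives
\begin{multline*}
\E_\eps[N^\eta(A_i',s_i')-N^\eta(A_i,s_i)]\\
=m_i\,\E_\eps[R_i'-R_i]+\frac{\eps^2R_i^2}2\Big(\frac M{s_i}N^\eta_s(A_i,s_i)-m_iT(R_i,s_i)\Big)+o(\eps^2).
\end{multline*}
Comparing with Proposition \ref{prop:second},
\begin{equation} \label{eq:drift}
\E_\eps[R_i'-R_i]\ge\frac{\eps^2R_i^2}2\Big(\frac{2J_i}{m_i}+T(R_i,s_i)\Big)+o(\eps^2).
\end{equation}

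Now apply $\E_\eps$ to \eqref{eq:compare}. On the left use the equality case of Proposition \ref{prop:second}, and on the right expand as above. We obtain
\begin{multline*}
\frac{\eps^2R^2}2\Big(\frac M{s_3}N_s^\eta(A_3,s_3)+2J_3\Big)\ge m\sum_{i=1}^2\E_\eps[R_i'-R_i]\\
+\frac{\eps^2R^2}2\Big(\frac Ms(F_s(R,s)+vm)-mT(R,s)-\Pi''(s)\Big)+o(\eps^2).
\end{multline*}
Since $N_s\ge0$, we may replace $M/s_3$ by $M/s$ on the left. Inserting \eqref{eq:v3}, \eqref{eq:J} and \eqref{eq:drift} leaves
\[
R_1^2T(R_1,s_1)+R_2^2T(R_2,s_2)-R^2T(R,s)\le\frac{R^2}m\Big(\Pi''(s)-\frac Ms\Pi'(s)\Big).
\]
On the right the term $\delta s^{M+1}$ cancels, and the bracket is at most $2(M+1)\kappa$. On the left, the first term of $T$ contributes zero, because $R=R_1+R_2$. The second contributes a non-negative amount, by the Cauchy--Schwarz inequality. The third contributes exactly the left side of \eqref{eq:vbound}.
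\end{proof}

\subsection{The induction step}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We pass to the limit along the sequence of Lemma \ref{lem:minimizers}. Put $r=(1-t)a+tb$, so that $0<r<1$ and $m\to\Psi_k'(r)>0$. By \eqref{eq:Ns}, \eqref{eq:G} and \eqref{eq:v12},
\begin{equation} \label{eq:lower}
\mu_{k-1}(A_i/s_i)=(1+\eta)\,G_v(R_i/s_i)\qquad(i=1,2).
\end{equation}
As $\Psi_k'(a)>0$, the case $i=1$ shows that the multipliers are bounded. Pass to a subsequence along which they converge, and call the limit $v$. Then \eqref{eq:vpos} and \eqref{eq:lower} give $G_v(a)\ge G_0(a)$, so $v\ge0$. Since $a\ne b$ and $\kappa\to0$, \eqref{eq:vbound} gives $v\le k/M$. By Lemma \ref{lem:convex}, $\chi_v$ is convex.

By \eqref{eq:lower}, $r_{k-1}(A_1/s_1)\to\chi_v(a)$ and $r_{k-1}(A_2/s_2)\to\chi_v(b)$. Also $N_s(A_1+A_2,s)\le N_s(A_3,s_3)$ and $\Pi'(s)\to(M+1)\delta$. So \eqref{eq:Ns}, \eqref{eq:G} and \eqref{eq:v3} give
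\[
\limsup\mu_{k-1}\Big(\frac{A_1+A_2}s\Big)\le G_v(r)-\delta .
\]
Apply the theorem for $k-1$ to $A_1/s_1$ and $A_2/s_2$, with weight $s_2/s$. In the limit,
\[
G_v(r)-\delta\ge\Psi_{k-1}\big((1-t)\chi_v(a)+t\chi_v(b)\big)\ge\Psi_{k-1}(\chi_v(r))=G_v(r).
\]
This contradicts $\delta>0$.
\end{proof}

\section{Applications} \label{sec:app}

In this section $k$ is any non-negative integer.

\subsection{Pr\'ekopa--Leindler type inequalities}

Let $t_1,\dots,t_n>0$ have sum $1$. Iterating Theorem \ref{thm:main} on compact subsets gives, for Borel $A_i\subseteq\B$,
\begin{equation} \label{eq:sets}
\mu_k(t_1A_1+\dots+t_nA_n)\ge\mu_k(t_1A_1^*+\dots+t_nA_n^*).
\end{equation}
Let $\mathcal M:[0,\infty)^n\to[0,\infty)$ vanish when some coordinate is zero, and be continuous and non-decreasing in each coordinate on $(0,\infty)^n$. For $f=(f_1,\dots,f_n)$, put
\[
\square f(z)=\sup\Big\{\mathcal M(f_1(x_1),\dots,f_n(x_n)):x_i\in\B,\ \sum_it_ix_i=z\Big\},
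\]
and write $f_*=(f_1^*,\dots,f_n^*)$. Geometric and power means give the sup-convolutions of the Pr\'ekopa--Leindler and Borell--Brascamp--Lieb inequalities.

\begin{thm}
For Borel $f_i:\B\to[0,\infty)$ and non-negative, non-decreasing $\psi$ on $[0,\infty]$,
\[
\int\psi(\square f)\,d\mu_k\ge\int\psi(\square f_*)\,d\mu_k .
\]
\end{thm}

\begin{proof}
We follow the lifting argument of \cite{Mel19}. For $\lambda\ge0$,
\[
\{\square f>\lambda\}=\bigcup_q\ \sum_it_i\{f_i>q_i\},
\]
where $q$ runs over the positive rational vectors with $\mathcal M(q)>\lambda$. In particular $\square f$ is measurable. For $f_*$ the sets in this union are interiors of horoballs at $e$. They are nested, so the measure of their union is the supremum of their measures. Thus \eqref{eq:sets} gives $\mu_k\{\square f>\lambda\}\ge\mu_k\{\square f_*>\lambda\}$. This stochastic domination implies the claim.
\end{proof}

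\subsection{The Gaussian case}

The image of $\mu_k$ under $x\mapsto\sqrt{2k}\,x$ has density proportional to $(1-|x|^2/2k)_+^k$, and converges to $\gamma_d$ in total variation. Likewise, if $Y$ has distribution function $\Psi_k$, then $\sqrt{2k}(2Y-1)$ converges in law to $\gamma_1$. For a compact set $A$ of positive volume it follows that
\[
\sqrt{2k}\,\big(2r_k(A/\sqrt{2k})-1\big)\longrightarrow\Phi^{-1}(\gamma_d(A)).
\]
Theorem \ref{thm:main} and inner regularity now give Theorem \ref{thm:BE}. Our proof used neither Theorem \ref{thm:BE} nor Gaussian isoperimetry. So BMI leads to the Borell--Ehrhard inequality through a chain of sharp inequalities, all in the same dimension.

\subsection{Convex functions}

Kwapie\'n \cite{Kwa} deduced from Ehrhard's inequality that the median of a convex function of a Gaussian vector is at most its mean. His argument gives the following for $\mu_k$.

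\begin{cor}
Let $f$ be a finite convex function on the open unit ball, and let $Y$ have distribution function $\Psi_k$. Under $\mu_k$, the function $f$ has the law of $h(Y)$ for a non-decreasing convex function $h$. If $f$ is integrable, then
\[
\mu_k\Big\{f\le\int f\,d\mu_k\Big\}\ge\Psi_k\Big(\frac{d+k}{d+2k+1}\Big),
\]
with equality for $f(x)=|x-e|^2/(2-2\ip xe)$.
\end{cor}

\begin{proof}
For $0<r<1$, let $h(r)$ be the least $\lambda$ with $r_k(\{f\le\lambda\})\ge r$. Then $h(Y)$ has the law of $f$. Since
\[
(1-t)\{f\le h(a)\}+t\{f\le h(b)\}\subseteq\{f\le(1-t)h(a)+th(b)\},
\]
Theorem \ref{thm:main} shows that $h$ is convex. By Jensen's inequality $\int f\,d\mu_k\ge h(\E Y)$, and $\E Y=(d+k)/(d+2k+1)$. The stated extremal is convex, and it equals the coordinate $r$ of \eqref{eq:coord}.
\end{proof}

\section{A Sobolev type inequality on the sphere} \label{sec:sobolev}

For sets that nearly fill the ball, Theorem \ref{thm:main} becomes an inequality on $S^{d-1}$. The inequality is rotation invariant, but it is attained by a non-constant function. For a smooth function $g\ge0$ on the sphere, put
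\[
\mathcal E(g)=\int_{S^{d-1}}\Big((k+2)\,g^k|\nabla g|^2-(k+2d-2)\,g^{k+2}\Big)d\omega .
\]

\begin{thm}
Let $d\ge2$ and $k\ge1$ be integers, and let $g_0(\omega)=1-\ip e\omega$. If $g\ge0$ is smooth and $\int g^{k+1}d\omega=\int g_0^{k+1}d\omega$, then $\mathcal E(g)\ge\mathcal E(g_0)$.
\end{thm}

\begin{proof}
For small $\eps\ge0$, the function $1-\eps g$ is the support function of a smooth convex body $A_\eps\subseteq\B$. The boundary point with normal $\omega$ is $x=(1-\eps g)\omega-\eps\nabla g$. There
\[
1-|x|^2=2\eps g-\eps^2(g^2+|\nabla g|^2),
\]
and the area element is $(1-\eps(\Delta g+(d-1)g)+O(\eps^2))\,d\omega$. The boundary moves inward with speed $g$. After an integration by parts,
\begin{equation} \label{eq:expansion}
-\frac d{d\eps}\mu_k(A_\eps)=c_k(2\eps)^k\Big(\int g^{k+1}d\omega+\frac\eps2\,\mathcal E(g)+O(\eps^2)\Big).
\end{equation}
For $g=g_0$ the body $A_\eps$ is $H_{1-\eps}$. Comparing leading terms gives $r_k(A_\eps)=1-\eps+o(\eps)$ in general. By Theorem \ref{thm:main} the function $\eps\mapsto r_k(A_\eps)$ is concave, so $r_k(A_\eps)\le1-\eps$. That is, $\mu_k(A_\eps)\le\mu_k(H_{1-\eps})$. Comparing the second terms in \eqref{eq:expansion} finishes the proof.
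\end{proof}

\section{Real exponents} \label{sec:open}

The definitions of $\mu_k$ and $\Psi_k$, and the identity $\mu_k(H_r)=\Psi_k(r)$, make sense for every real $k\ge0$. Our proof does not cover non-integer exponents. It lowers $k$ in steps of one, and for $0<k<1$ it would call on $\mu_{k-1}$, which is not log-concave. We have also not determined all cases of equality.

\begin{ques}
Does Theorem \ref{thm:main} hold for every real $k>0$?
\end{ques}

\end{document}
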